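\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sfm}{sfm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Invariant measures beyond the Dirichlet family:\\
{\Large Hypertranscendence and rigidity for stochastic replicator dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the stochastic replicator equation with at least three types, linear fitness and non-degenerate noise. We prove that an invariant probability measure on the open simplex is either a Dirichlet distribution, or has a density which along almost every line satisfies no algebraic differential equation. In this sense there are no explicit invariant distributions outside the Dirichlet family. In the second case we also show that every linear partial differential equation with rational coefficients satisfied by the density follows from the Fokker--Planck equation. Hence a non-Dirichlet invariant distribution determines the dynamics, up to the unit of time, among all diffusions on the simplex with rational coefficients.
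\end{abstract}

\tableofcontents
\newpage

\section{Introduction and outline}

A population whose types coexist under environmental noise settles into a probability distribution on the simplex. For one special family of matrix games this distribution is Dirichlet. This paper is about all the other matrix games. We show that their invariant distributions have no closed form in the sense of differential algebra, and that each of them identifies the game which produced it.

We begin with the model. Let $\Delta$ be the open unit simplex in $\R^n$, let $H=\{h\in\R^n: h_1+\dots+h_n=0\}$, and put $g^{-1}(p)=\diag(p)-p\otimes p$. The replicator equation \cite{TJ} for a payoff matrix $A=(a_{ij})$ is $\dot p=g^{-1}(p)Ap$. Adding white noise to the fitness $Ap$ gives the Stratonovich equation
\begin{equation}\label{eq:sde}
dY_t=g^{-1}(Y_t)AY_t\,dt+g^{-1}(Y_t)\circ dW_t .
\end{equation}
Here $W$ is a Brownian motion in $\R^n$ with covariance matrix $2\Sigma$, and we always assume that $\Sigma$ is positive definite on $H$. The model of Fudenberg and Harris \cite{FH} is the case $2\Sigma=\diag(\sigma_1^2,\dots,\sigma_n^2)$, with $a_{ij}-\sigma_i^2/2$ in place of $a_{ij}$. An invariant probability measure on $\Delta$ exists, for instance, if $A$ has an interior evolutionarily stable strategy and the noise is small \cite{Imhof}. See \cite{BHS} for further criteria.

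For diagonal $\Sigma$, Hofbauer and Imhof \cite{HI} proved that an invariant distribution is Dirichlet exactly when the Rayleigh quotient
\begin{equation}\label{eq:beta}
\beta(h):=-\frac{h\cdot Ah}{h\cdot\Sigma h},\qquad h\in H\setminus\{0\},
\end{equation}
is constant. This is automatic for $n=2$ and exceptional for $n\ge3$. Lehmann \cite{Leh} recovered the result for equal noise intensities by treating \eqref{eq:sde} as a Brownian motion with drift in the Aitchison geometry. He suggested that the invariant measures of general conditionally negative definite games form an extension of the Dirichlet family, and asked whether they can be expressed explicitly \cite[end of Section 5.1]{Leh}.

The question has well-studied relatives. For reflected Brownian motion and its smooth analogues, a skew-symmetry condition gives invariant measures of product form \cite{HW,OO}. In a planar wedge there are many more solvable cases. Bousquet-M\'elou, Elvey Price, Franceschi, Hardouin and Raschel \cite{BEFHR} classified them by deciding when the Laplace transform satisfies algebraic differential equations. We apply the same standard to the density and find that the replicator equation has no further solvable case in any dimension. Our main results combine to the following alternative.

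\begin{quote}\itshape
Let $n\ge3$ and let \eqref{eq:sde} have an invariant probability measure on $\Delta$, with density $\rho$. Either $\beta$ is constant and the measure is Dirichlet, or both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item The restriction of $\rho$ to almost every line satisfies no algebraic differential equation.
\item Every linear differential operator with rational coefficients which annihilates $\rho$ is a left multiple of the Fokker--Planck operator.
\end{enumerate}
\end{quote}

Apart from the existence of the invariant measure, no stability, genericity or smallness is assumed.

Section 2 collects basic facts and treats constant $\beta$. In Section 3 we continue $\rho$ analytically along lines through a vertex of the simplex. We prove that it is singular at the infinite point of almost every such line, and that the exponent of the singularity is the value of $\beta$ in the direction of the line. Both (a) and (b) come from the variation of this exponent.

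Statement (a) is Theorem \ref{thm:hyper} in Section 4. It excludes every formula composed of elementary functions and of special functions which solve algebraic differential equations, such as Bessel, hypergeometric or elliptic functions with fixed parameters. It does not exclude representations by series, by definite integrals or by the Gamma function.

Statement (b) is Theorem \ref{thm:rigid} in Section 5. It implies that a non-Dirichlet invariant distribution determines the generator up to a constant factor among all diffusions with rational coefficients. The competitors may include multi-player games, mutation and Wright--Fisher noise. In general an invariant density does not even determine the drift. Positive results are available, for example, for linear drifts \cite{RH} and for a prescribed graph of dependencies \cite{SD}. The failure of identification in the Dirichlet case has a counterpart for Lotka--Volterra systems with a stationary Gamma law \cite{CMS}.

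\section{A primer on invariant measures and balanced games}

We use the coordinates of the Aitchison geometry, as in \cite{Leh}. Write $p=\sfm(x)$, that is, $p_i=e^{x_i}/\sum_je^{x_j}$. Functions on $\Delta$ become functions of $x\in\R^n$ which are constant along $\one=(1,\dots,1)$, or equivalently functions on $H$. The gradient in $x$ is $\nabla=g^{-1}(p)\nabla_p$ and takes values in $H$. All densities refer to the Aitchison measure, which is Lebesgue measure on $H$ up to a constant. They differ from Lebesgue densities on $\Delta$ by the factor $p_1\cdots p_n$. We denote the standard basis of $\R^n$ by $e_1,\dots,e_n$ and set $T(h):=h\cdot\Sigma h$.

The generator of \eqref{eq:sde} and the Fokker--Planck operator are
\[
Lf=\nabla\cdot\Sigma\nabla f+Ap\cdot\nabla f,\qquad
L^*f=\nabla\cdot(\Sigma\nabla f-fAp).
\]
These are uniformly elliptic operators on $H$ with bounded analytic coefficients. Suppose that there is an invariant probability measure $\mu$. We shall use three standard facts.
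\begin{enumerate}[label=(F\arabic*)]
\item The diffusion is recurrent, $\mu$ is unique, and its density $\rho$ is a positive real-analytic solution of $L^*\rho=0$ \cite{Pinsky,MN}.
\item Every smooth, non-negative, integrable solution of $L^*f=0$ is an invariant density \cite[Theorem 4.9.17]{EK}, and hence a multiple of $\rho$.
\item By Harnack's inequality, for every $R$ there is $C_R$ such that $\rho(x')\le C_R\,\rho(x)$ whenever $\|x-x'\|\le R$.
\end{enumerate}

\begin{definition}
The pair $(A,\Sigma)$ is \emph{balanced} if the function $\beta$ in \eqref{eq:beta} is constant.
\end{definition}

For diagonal $\Sigma$ the next lemma is due to Hofbauer and Imhof \cite[Corollaries 3.8 and 3.10]{HI}. We include the short proof for general $\Sigma$.

\begin{lem}[Balanced games]\label{lem:dir}
Let $\mu$ be an invariant probability measure with mean $p^*$. If $\beta\equiv\gamma$, then $\gamma>0$ and $\mu$ is the Dirichlet distribution with parameter $\gamma p^*$.
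\end{lem}

\begin{proof}
If a smooth function $f$ has bounded first and second derivatives in $x$, then $\int Lf\,d\mu=0$. This follows by cutting off at scale $R\to\infty$ and dominated convergence. The choice $f=x_i-x_j$ gives $Ap^*\in\R\one$. The function $V=-\sum_ip_i^*\ln p_i$ has gradient $p-p^*$ and Hessian
\[
g^{-1}(p)=\sum_{i<j}p_ip_j(e_i-e_j)\otimes(e_i-e_j).
\]
Thus $LV=-\gamma T(p-p^*)+\tr(\Sigma g^{-1}(p))$. The trace is positive and $\int LV\,d\mu=0$, so $\gamma>0$. The matrix $K=A+\gamma\Sigma$ satisfies $h\cdot Kh=0$ on $H$. Therefore
\[
L^*e^{-\gamma V}=e^{-\gamma V}\big[\gamma(p-p^*)\cdot K(p-p^*)-\tr(Kg^{-1}(p))\big]=0,
\]
and (F2) finishes the proof.
\end{proof}

Except in the final corollary, we work from now on under the assumption
\begin{equation}\tag{U}
n\ge3,\quad (A,\Sigma)\text{ is not balanced,}\quad\text{and an invariant probability measure $\mu$ on $\Delta$ exists.}
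\end{equation}

\begin{exa}
Take $A=-30\diag(1,1,2)$ and $\Sigma=\id$. Then $\beta(e_1-e_2)=30$ and $\beta(e_1-e_3)=45$. For the equilibrium $p^*=(\frac25,\frac25,\frac15)$, the function $V$ above satisfies $LV\le 1-30\|p-p^*\|^2$. This bound is at most $-\frac15$ on $\partial\Delta$. Hence the diffusion is positive recurrent and (U) holds.
\end{exa}

\section{The invariant density beyond the simplex}

We single out the type $n$ and use the coordinates
\[
w=\ln\frac{p_n}{1-p_n},\qquad y_j=\ln\frac{p_j}{p_{n-1}},\quad j=1,\dots,m:=n-2 .
\]
The map $x\mapsto(w,y)$ from $H$ onto $\R^{1+m}$ is bi-Lipschitz and has constant Jacobian. The subcomposition $q=(p_1,\dots,p_{n-1})/(1-p_n)$ and the vector $\zeta:=(-q,1)\in H$ depend on $y$ only, and
\begin{equation}\label{eq:coord}
p=e_n-\frac{\zeta}{1+e^w},\qquad
\nabla=\zeta\,\partial_w+\nabla',\qquad
\nabla':=\sum_{j=1}^m(e_j-e_{n-1})\,\partial_{y_j}.
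\end{equation}
We abbreviate
\[
a(y)=T(\zeta),\qquad \beta(y)=\beta(\zeta),\qquad \eta(y)=\nabla'\beta(y).
\]
The multiples of the vectors $\zeta(y)$ contain an open subset of $H$. Hence $\beta(y)$ is a non-constant real-analytic function under (U).

For complex $w$, the drift has poles at the odd multiples of $\pi i$. Let $z=w-\pi i$ be the local coordinate at the first of them. We use the maximum norm for $y\in\CC^m$, so that the balls $B(y_0,R)$ are polydiscs.

\begin{thm}[The singularity of the invariant density]\label{thm:sing}
Assume (U). For some $\delta>0$, the density $\rho$ extends holomorphically to $\{|\im w|<\pi,\ |\im y|<\delta\}$. Let $y_0\in\R^m$ satisfy $\beta(y_0)\notin\Z$. For $y$ in a polydisc $U$ around $y_0$ and small $z$ with $\im z<0$,
\begin{equation}\label{eq:form}
\rho=u(z,y)+z^{-\beta(y)}\,v(z,y,\ln z),\qquad
v(z,y,\ell)=\sum_{k\ge0}v_k(y,\ell)\,z^k .
\end{equation}
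Here $u$ and $v$ are holomorphic for $z$ in a disc around $0$, $y\in U$ and $\ell\in\CC$. Each $v_k$ is a polynomial in $\ell$ of degree at most $k$, and
\begin{equation}\label{eq:type}
|v(z,y,\ell)|\le Ce^{C|z\ell|}.
\end{equation}
The leading coefficient $c(y):=v_0(y)$ does not vanish identically on $U$.
\end{thm}

\begin{remark}
On the line $p=e_n-R\zeta$ we have $R=1/(1+e^w)\sim-1/z$, so $z=0$ is its point at infinity. A Dirichlet density $\prod_ip_i^{\alpha_i}$ grows like $R^{\alpha_1+\dots+\alpha_n}$ along every such line. Theorem \ref{thm:sing} says that in general the exponent is the Rayleigh quotient in the direction of the line.
\end{remark}

The shape \eqref{eq:form} is a local matter. The essential assertion is $c\not\equiv0$, and its proof is global. We prepare it with three lemmas.

Fix $\delta\in(0,1)$ so small that for $|\im y|<3\delta$ the function $q$ is holomorphic and bounded, and the real part of the principal symbol
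\[
T\Big(\xi_0\zeta+\sum_j\xi_j(e_j-e_{n-1})\Big)
\]
of $L^*$ is uniformly positive definite in $(\xi_0,\dots,\xi_m)\in\R^{1+m}$. This is possible because $\zeta_n=1$ and $\zeta(y)=\zeta(\re y)+O(|\im y|)$ uniformly. We call the translates of $\R^{1+m}$ in $\CC^{1+m}$ \emph{horizontal planes}. The analytic regularity theorem for elliptic equations \cite{MN}, \cite[Section 7.5]{Hor} has constants which depend only on the ellipticity and on bounds for the coefficients in a complex neighbourhood. It gives the following statement.

\begin{enumerate}[label=(E)]
\item For every $\varepsilon>0$ there are $r_\varepsilon,C_\varepsilon>0$ with this property. Let $f$ be a smooth solution of $L^*f=0$ on a horizontal plane which contains no pole and has $|\im y|<\delta$. Let $X$ be a point of this plane whose $w$-coordinate has distance at least $\varepsilon$ from the poles. Then $f$ extends holomorphically to the complex ball of radius $r_\varepsilon$ around $X$. There it is bounded by $C_\varepsilon$ times the supremum of $|f|$ over the unit ball around $X$ in the plane.
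\end{enumerate}

We say that $f$ is \emph{dominated} on a set if $|f(w,y)|\le C\rho(\re w,\re y)$ on that set for some $C$.

\begin{lem}[Continuation between the poles]\label{lem:tube}
Let $k\in\Z$ and $\mathcal T=\{|\im w-2\pi k|<\pi,\ |\im y|<\delta\}$. A smooth dominated solution of $L^*f=0$ on one horizontal plane in $\mathcal T$ extends to a holomorphic solution on $\mathcal T$. The extension is dominated on every subset with positive distance from $\partial\mathcal T$.
\end{lem}

\begin{proof}
By (E) and (F3), $f$ extends to a dominated solution on a uniform neighbourhood of the plane. The local extensions agree by the identity theorem. We repeat this step from a neighbouring plane. The step size is bounded below as long as we keep a fixed distance from $\partial\mathcal T$. Since $\mathcal T$ is convex, the continuation is single-valued.
\end{proof}

Next we approach the pole $z=0$. By \eqref{eq:coord}, $p-\zeta/z$ is holomorphic there. With $\theta=z\partial_z$ we have $z^2\partial_z^2=\theta(\theta-1)$ and $z^2\partial_z(f/z)=(\theta-1)f$. Consequently,
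\begin{equation}\label{eq:fuchs}
\begin{aligned}
\frac{z^2}{a}L^*={}&(\theta-1)(\theta+\beta)
+\frac za\big(2\Sigma\zeta\cdot\nabla'\theta-A\zeta\cdot\nabla'\big)
+\frac{z^2}{a}\nabla'\cdot\Sigma\nabla'\\
&+z\big(r_0+r_1\theta+z\,r_2\cdot\nabla'\big),
\end{aligned}
\end{equation}
where $r_0,r_1,r_2$ are holomorphic and bounded on $\{|z|<1,\ |\im y|<\delta\}$. For a solution $f$ we write $\mathbf f=(f,\theta f,z\nabla'f)$. The next lemma is a quantitative Cauchy--Kovalevskaya theorem, proved by Ovsyannikov's method.

\begin{lem}[Continuation around a pole]\label{lem:path}
There are $N,\kappa>0$ such that the following holds for all $y_0\in\R^m$ and $0<R\le\delta/2$. Let $\Gamma$ be a path in $\{0<|z|<1\}$ from $z_0$ to $z_1$ of length at most $\kappa R$. Let $f$ be a holomorphic solution of $L^*f=0$ near $\{z_0\}\times\overline{B(y_0,R)}$. Then $f$ continues along $\Gamma$ for $y\in B(y_0,R/2)$, and
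\[
\sup_{B(y_0,R/2)}|\mathbf f(z_1,\cdot)|\le2\exp\Big(N\int_\Gamma\frac{|dz|}{|z|}\Big)\sup_{B(y_0,R)}|\mathbf f(z_0,\cdot)| .
\]
\end{lem}

\begin{proof}
By \eqref{eq:fuchs} we have $\partial_z\mathbf f=z^{-1}K_0\mathbf f+\mathcal K\mathbf f$, where $\mathcal K=\sum_jK_j\partial_{y_j}$ and the matrices $K_0,\dots,K_m$ are holomorphic and bounded. Let $\mathcal G(z,s)$ be the propagator of the ordinary differential equation with matrix $z^{-1}K_0$, in which $y$ is a parameter. Along a path its norm is at most $\exp(N\int|dz|/|z|)$, where $N=\sup\|K_0\|$. The Picard series for $\mathbf f(z_1)$ has the $k$-th term
\[
\int\mathcal G(z_1,s_k)\mathcal K(s_k)\mathcal G(s_k,s_{k-1})\cdots\mathcal K(s_1)\mathcal G(s_1,z_0)\,\mathbf f(z_0)\,ds_1\cdots ds_k ,
\]
with $s_1,\dots,s_k$ ordered along $\Gamma$. We estimate each $\mathcal K$ by Cauchy's inequality, giving up a radius $R/(2k)$ each time. Apart from the exponential factor and the supremum of the data, the term is bounded by $(Ck/R)^k|\Gamma|^k/k!$. For small $\kappa$ this is at most $2^{-k}$, even for paths of length $2\kappa R$. Each term is holomorphic in $(z_1,y)$ and depends only on the homotopy class of $\Gamma$. The sum is a holomorphic solution with the same data as $\mathbf f$, so the two agree near $z_0$.
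\end{proof}

We apply this to $\rho$, extended by Lemma \ref{lem:tube}. Take $R=\delta/2$ and $z_0=-ir$ with $r>0$ small, and follow first the circle $|z|=r$ and then a ray. In this way $\rho$ continues to the region
\[
0<|z|\le r,\qquad|\arg z|<2\pi,\qquad|\im y|<\delta/4
\]
on the Riemann surface of $\ln z$, where by (F3) it satisfies
\begin{equation}\label{eq:moderate}
|\rho(\pi i+z,y)|\le C|z|^{-N}\rho(0,\re y).
\end{equation}

Equation \eqref{eq:fuchs} is Fuchsian in the sense of \cite{BG}, and expansions like \eqref{eq:form} for such equations are due to Tahara \cite{Tah}. We give a proof because we need the degree bound and \eqref{eq:type}.

\begin{lem}[Local form]\label{lem:local}
All assertions of Theorem \ref{thm:sing} hold, except possibly the last one. If $c\equiv0$, then $v\equiv0$.
\end{lem}

\begin{proof}
\emph{Step 1: asymptotic expansion.} Choose $U$ so small that $\re\beta$ avoids $\Z$ on $\overline U$. Write $\ell=\ln z$, and consider terms $z^kf$ and $z^{k-\beta}f$, where $k\in\Z$ and $f(y,\ell)$ is a polynomial in $\ell$ with coefficients holomorphic on $U$. On the factor $f$ of a term of the second kind,
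\begin{equation}\label{eq:action}
\theta\ \text{ acts as }\ k-\beta+\partial_\ell,\qquad
\nabla'\ \text{ acts as }\ \nabla'-\ell\eta .
\end{equation}
The operator $I=(\theta-1)(\theta+\beta)$ acts on the two kinds of terms as
\begin{equation}\label{eq:indicial}
(k-1+\partial_\ell)(k+\beta+\partial_\ell)\qquad\text{and}\qquad(k-1-\beta+\partial_\ell)(k+\partial_\ell).
\end{equation}
These maps are surjective on polynomials. They are bijective except for $k=1$ and $k=0$, respectively, where the kernel consists of the functions of $y$.

Choose a real $\nu\le-N$ such that $\nu+\Z$ avoids $1$ and the values of $-\re\beta$ on $\overline U$. Suppose that $\rho$ is a finite sum of terms plus $O(|z|^\nu)$, locally uniformly in $(\arg z,y)$. By \eqref{eq:moderate} this is true initially. Cauchy's inequality shows that $\theta$ and $\nabla'$ preserve such error bounds. Thus, by \eqref{eq:fuchs}, $I\rho$ is a finite sum plus $O(|z|^{\nu+1})$. The finite sum has a preimage under $I$ of the same type. The error has a preimage which is $O(|z|^{\nu+1})$. To see this, invert $\theta-\chi$ for $\chi=1$ and $\chi=-\beta$ by
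\[
f\mapsto z^\chi\int^zf(s)\,s^{-\chi-1}\,ds,
\]
integrating from $0$ if $\nu+1>\re\chi$ and from a fixed point otherwise. The kernel of $I$ consists of the functions $f_1(y)z+f_2(y)z^{-\beta}$. So we may replace $\nu$ by $\nu+1$.

By induction, $\rho$ has a complete asymptotic expansion, which may be differentiated. It is unique, since for real $y$ the functions $z^k\ell^j$ and $z^{k-\beta}\ell^j$ have distinct orders of magnitude. Hence the terms of each kind form a formal solution of $L^*f=0$. By \eqref{eq:indicial}, the first is a power series $u$ without logarithms, starting at $z^1$. The second is $z^{-\beta}\sum_{k\ge0}v_kz^k$, where $v_0=c(y)$ determines all $v_k$ linearly. In \eqref{eq:fuchs} every $\nabla'$ comes with a factor $z$, so \eqref{eq:action} gives $\deg v_k\le k$.

\emph{Step 2: convergence.} Shrink $U$ to a radius $R\le\frac12$ such that $c$ is bounded and $|k-1-\beta|\ge2Rk$ on $U$ for all $k\ge1$. Let $d(y)$ be the distance to $\partial U$. For $f=\sum_{j\le k}f_j(y)\ell^j$ put
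\[
\|f\|_k=\sum_{j\le k}(k+1)^j\sup_Ud^{\,k-j}|f_j| .
\]
Cauchy's inequality gives Nagumo's bound $\sup d^{\,l+1}|\partial_{y_i}f_j|\le3(l+1)\sup d^{\,l}|f_j|$ for $l\ge0$. Hence
\begin{align*}
\|f\|_{k+1}&\le3\|f\|_k,&\|\ell f\|_{k+1}&\le3(k+2)\|f\|_k,\\
\|\partial_\ell f\|_k&\le R\|f\|_k,&\|\partial_{y_i}f\|_{k+1}&\le9(k+1)\|f\|_k .
\end{align*}
For $k\ge1$, a Neumann series shows that the inverse of the second operator in \eqref{eq:indicial} has norm $O(k^{-2})$. In the recursion for $v_k$, each $v_i$ with $i<k$ is acted on by at most two of the operators \eqref{eq:action}, among which $\nabla'$ occurs at most $k-i$ times. It is then multiplied by a Taylor coefficient of a bounded function. It follows that
\[
\|v_k\|_k\le C\sum_{i<k}3^{k-i}\|v_i\|_i ,
\]
so $\|v_k\|_k$ grows at most geometrically. On the polydisc of half the radius, the coefficient of $z^k\ell^j$ in $v$ is therefore at most $C^{k+1}/j!$ in modulus. Summing over $k\ge j$ proves convergence for $C|z|\le\frac12$, and also \eqref{eq:type}. The same argument without $\ell$ shows that $u$ converges.

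\emph{Step 3: equality.} The difference $f$ of the two sides of \eqref{eq:form} is a solution, and $\mathbf f=O(|z|^\nu)$ for every $\nu$. Apply Lemma \ref{lem:path} to a short radial segment from $z_0$ to $z_1$ and let $z_0\to0$. This gives $f=0$ on an open set, and hence identically.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
Suppose that $c\equiv0$. Then $\rho$ is holomorphic at $z=0$ for $y\in U$. By the identity theorem, $\rho$ is single-valued in $z$ for all $y$ with $|\im y|<\delta/4$, and its negative Laurent coefficients vanish for all these $y$. The maximum principle, \eqref{eq:moderate} and (F3) show that $\rho$ is dominated on $\{|z|\le r\}\times\R^m$.

We can now cross the whole line $\im w=\pi$. Let $\varepsilon=r/2$ and $\varepsilon'=\min(r/2,r_\varepsilon/3)$. Apply (E) on the plane $\im w=\pi-\varepsilon'$, $\im y=0$, at all points with $|\re w|\ge r/2$. Together with the disc $|z|\le r$, this extends $\rho$ as a dominated solution up to $\im w=\pi+\varepsilon'$. From that plane Lemma \ref{lem:tube} applies again. Thus $\rho$ is holomorphic near, and dominated on, $\{0\le\im w\le2\pi\}\times\R^m$.

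The coefficients of $L^*$ have period $2\pi i$ in $w$. So $\rho(w+2\pi i,y)$ is a dominated solution on the real plane. After adding a large multiple of $\rho$, we may apply (F2) to its real and imaginary parts. We obtain $\rho(w+2\pi i,y)=C_0\,\rho(w,y)$ for a constant $C_0\in\CC$.

The marginal $f(w)=\int\rho(w,y)\,dy$ is holomorphic in the strip $0<\im w<2\pi$ and continuous on its closure. It is integrable on $\R$ and satisfies $|f(w)|\le Cf(\re w)$. Shifting the contour gives
\[
\hat f(s):=\int_\R e^{-isw}f(w)\,dw=C_0\,e^{2\pi s}\hat f(s),\qquad s\in\R .
\]
Since $\hat f$ is continuous and $\hat f(0)>0$, we get $C_0e^{2\pi s}=1$ for all small $s$. This is impossible.
\end{proof}

For the rest of the paper we fix one polydisc $U$ as in Theorem \ref{thm:sing}. The following observation will be used twice. For real $y$ with $\beta(y)$ irrational, the functions $z^{k-l\beta}(\ln z)^j$ have distinct orders of magnitude as $z\to0$. Such $y$ are dense in $U\cap\R^m$. Therefore:

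\begin{enumerate}[label=(I)]
\item If \eqref{eq:form} is inserted into a polynomial differential identity for $\rho$ whose coefficients are holomorphic up to a pole at $z=0$, then the result remains true with $z$, $z^{-\beta}$ and $\ell=\ln z$ regarded as independent variables.
\end{enumerate}

\section{Absence of a closed formula}

\begin{definition}
An analytic function $f$ of one variable $s$ is \emph{differentially algebraic} if $F(s,f,f',\dots,f^{(k)})=0$ for some non-zero polynomial $F$. Equivalently, the field $\CC(f,f',f'',\dots)$ has finite transcendence degree. Otherwise $f$ is \emph{hypertranscendental}.
\end{definition}

The differentially algebraic functions include the elementary functions. They are closed under arithmetic operations, composition, inversion, differentiation and taking primitives \cite{Rubel}.

\begin{thm}[Hypertranscendence of the invariant density]\label{thm:hyper}
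Assume (U). For almost every $(p,h)\in\Delta\times H$, the function $s\mapsto\rho(p+sh)$ is hypertranscendental. If $h\in H\setminus\{0\}$ is fixed and has a zero entry, for instance $h=e_i-e_j$, the same holds for almost every $p\in\Delta$.
\end{thm}

The idea is to keep only the highest power of the logarithm in each $v_k$. The resulting series is a Kummer function whose parameters vary with $y$, and its coefficients have too many poles. The obstruction is the following variant of an argument of Hurwitz \cite{Hur}.

\begin{lem}\label{lem:hurwitz}
Let $\Phi=\sum_{k\ge0}\phi_k(s)\tau^k$ be a formal series with $\phi_k\in\CC(s)$. Suppose that $G(\Phi,\partial_s\Phi,\dots,\partial_s^l\Phi)=0$ for a non-zero polynomial $G$ whose coefficients are meromorphic germs in $s$ at $0$. Then the poles of all $\phi_k$ lie in one finite set.
\end{lem}

\begin{proof}
Apply to the coefficients of $G$ a $\CC(s)$-linear map into $\CC(s)$ which does not annihilate all of them. After clearing denominators, we may thus assume that the coefficients lie in $\CC[s]$. Among such $G$ choose one of least total degree, and let $G_0,\dots,G_l$ be its partial derivatives. Write $G[\Phi]$ for $G(\Phi,\dots,\partial_s^l\Phi)$. By minimality, not all series $G_j[\Phi]$ vanish. Let $\nu$ be the least of their orders in $\tau$, and let $b_j(s)$ be the coefficient of $\tau^\nu$ in $G_j[\Phi]$.

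For $k>\nu$, expand $G$ around the truncation $\Phi_{<k}=\sum_{i<k}\phi_i\tau^i$. The non-linear terms are $O(\tau^{2k})$, so the coefficient of $\tau^{k+\nu}$ gives
\[
\sum_jb_j\,\phi_k^{(j)}=-[\tau^{k+\nu}]\,G[\Phi_{<k}] .
\]
Let $Z$ be the finite set consisting of the poles of $\phi_0,\dots,\phi_\nu$ and the zeros of the last non-zero $b_j$. Outside $Z$ all $b_j$ are regular, and a pole of $\phi_k$ would be a pole of the left side. By induction on $k$, the right side has no pole outside $Z$. Hence neither has $\phi_k$.
\end{proof}

We now compute the highest logarithms. Let $S=(A+A^\top)/2$, and let $\beta'=-2a^{-1}(S+\beta\Sigma)\zeta$ be the gradient of the quotient \eqref{eq:beta} at $\zeta$. We have $\nabla\zeta_i=\zeta_i(e_i-e_n+\zeta)$ for $i<n$, and $\beta'\cdot\zeta=0$. Hence
\begin{equation}\label{eq:eta}
\eta=\diag(\zeta)\beta'-\beta'_n\,\zeta .
\end{equation}
In particular
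\[
B_0=-\frac{\eta\cdot A\zeta}{a},\qquad B_1=\frac{2\,\eta\cdot\Sigma\zeta}{a},\qquad B_2=\frac{T(\eta)}{a}
\]
are rational functions of $\zeta$. Insert $z^{-\beta}v$ into \eqref{eq:fuchs} and use \eqref{eq:action} to collect the coefficient of $z^{k-\beta}\ell^k$. The second line of \eqref{eq:fuchs} does not contribute. We find that $v_k=c\,\phi_k\,\ell^k+(\text{lower powers of }\ell)$, where $\phi_{-1}=0$, $\phi_0=1$ and
\begin{equation}\label{eq:rec}
k(k-1-\beta)\,\phi_k=\big(B_1(k-1-\beta)+B_0\big)\phi_{k-1}-B_2\,\phi_{k-2}.
\end{equation}
Set $\Phi=\sum_k\phi_k\tau^k$.

\begin{lem}\label{lem:kummer}
Let $y_1\in\R^m$, and let $h\in H$ satisfy $h_n=0$. If $\beta$ is not constant on the line $s\mapsto\zeta(y_1)-sh$, then the poles of the restrictions $\phi_k\in\CC(s)$ to this line form an infinite set.
\end{lem}

\begin{proof}
Near $s=0$ there is a real interval on which $\partial_s\beta\ne0$, and hence $\eta\ne0$. As $\eta_n=0$ and $\zeta_n=1$, the vectors $\eta$ and $\zeta$ are linearly independent there. The Cauchy--Schwarz inequality gives $B_1^2-4B_2<0$ on this interval. Let $\omega$ be a square root of $B_1^2-4B_2$ and put
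\[
\alpha=-\frac\beta2+\frac{2B_0-\beta B_1}{2\omega}.
\]
Then $(2\alpha+\beta)^2$ is a rational function of $s$, and it is non-positive on the interval.

The recursion \eqref{eq:rec} is equivalent to
\[
\tau\,\partial_\tau^2\Phi-(\beta+B_1\tau)\,\partial_\tau\Phi+(\beta B_1-B_0+B_2\tau)\,\Phi=0 .
\]
The substitution $\Phi=e^{(B_1-\omega)\tau/2}\Psi$ turns this into Kummer's equation
\[
\tau\,\partial_\tau^2\Psi-(\beta+\omega\tau)\,\partial_\tau\Psi-\alpha\omega\Psi=0 .
\]
Therefore
\[
\Phi=e^{(B_1-\omega)\tau/2}\sum_{k\ge0}\frac{(\omega\tau)^k}{k!}\prod_{j=0}^{k-1}\frac{j+\alpha}{j-\beta}.
\]
Let $k$ be a large integer and let $s_*\in\CC$ solve $\beta(s_*)=k$. Then $B_0,B_1,B_2$ are regular at $s_*$ and $\omega(s_*)\ne0$. The formula shows that $\phi_{k+1}$ has a pole at $s_*$ unless
\begin{equation}\label{eq:cancel}
\alpha(s_*)\in\{0,-1,\dots,-k\}.
\end{equation}

Suppose that there are only finitely many poles. Then \eqref{eq:cancel} holds for all large $k$. For large real $b$, choose an analytic branch $s(b)$ with $\beta(s(b))=b$, and a branch of $\omega$ along it. The algebraic function $b\mapsto\alpha(s(b))$ has a convergent Puiseux expansion at infinity. By \eqref{eq:cancel} it is $O(b)$, so its second derivative tends to zero. Its second differences at the integers are integers, and so they eventually vanish. Hence $\alpha(s(b))=m_1b+m_0$ with $m_0,m_1\in\Z$, first for large integers $b$ and then identically. It follows that
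\[
(2\alpha+\beta)^2=\big((2m_1+1)\beta+2m_0\big)^2
\]
as rational functions of $s$. The right side is positive for all but finitely many real $s$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
Let $h\in H\setminus\{0\}$ have a zero entry. After relabelling the types, $h_n=0$. Let $\partial$ be the derivative in $p$ in the direction $(1-p_n)h$. It leaves $w$ fixed and moves $\zeta$ along $\zeta-sh$. Thus it is a vector field in $y$ alone, holomorphic for $|\im y|<\delta$. We have $\partial\beta\not\equiv0$. Otherwise $\beta(\zeta-sh)=\beta(\zeta)$ for all $s$, and $s\to\infty$ would give $\beta\equiv\beta(h)$.

We claim that no non-zero polynomial $F$ with constant coefficients satisfies
\begin{equation}\label{eq:ade}
F(\rho,\partial\rho,\dots,\partial^l\rho)\equiv0\quad\text{on }\Delta .
\end{equation}
Suppose that one does. The identity persists under analytic continuation, so we may insert \eqref{eq:form} and use (I). Let $F_*$ be the homogeneous part of $F$ of highest degree. The highest power of $z^{-\beta}$ gives
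\[
F_*\big(v,\mathcal Dv,\dots,\mathcal D^lv\big)=0,\qquad\mathcal D=\partial-\ell\,(\partial\beta).
\]
The passage from $(\partial^jv)_j$ to $(\mathcal D^jv)_j$ is triangular with unit diagonal. Hence $G(v,\partial v,\dots,\partial^lv)=0$ for a non-zero polynomial $G=\sum_{j\le d}\ell^jG^{(j)}$, where the $G^{(j)}$ have coefficients holomorphic on $U$ and $G^{(d)}\ne0$. Since $\deg v_k\le k$, the coefficients of $z^k\ell^{k+d}$ for $k\ge0$ give
\[
G^{(d)}\big(c\Phi,\partial(c\Phi),\dots,\partial^l(c\Phi)\big)=0
\]
as a formal series in $\tau$. Choose a real $y_1\in U$ at which $c$, $\partial\beta$ and some coefficient of $G^{(d)}$ are non-zero. This is possible by Theorem \ref{thm:sing}. On the line $\zeta(y_1)-sh$ we obtain a non-trivial relation for $\Phi$ as in Lemma \ref{lem:hurwitz}. This contradicts Lemma \ref{lem:kummer}, and the claim follows.

Finally, every differentially algebraic function satisfies an autonomous equation with integer coefficients \cite{RG}. Indeed, finitely many distinct monomials in the function and its derivatives are linearly dependent over $\CC$, and their Wronskian is a non-zero differential polynomial over $\Z$. For each of these countably many $F$, the left side of \eqref{eq:ade} is real-analytic and not identically zero. It therefore vanishes only on a null set. This proves the statement for fixed $h$.

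The same expression, formed with the derivative in a variable direction, is real-analytic on $\Delta\times H$. By the claim it does not vanish identically. This proves the statement for almost every $(p,h)$.
\end{proof}

\section{Rigidity of the invariant measure}

A Dirichlet density solves a full system of first order equations, namely $\nabla\rho=(\alpha-|\alpha|p)\rho$ with $|\alpha|=\alpha_1+\dots+\alpha_n$. For this reason it is invariant for many different diffusions. We first show that an unbalanced game leaves no room for any additional linear equation with rational coefficients. We then draw the consequence for the inverse problem.

\subsection{The Fokker--Planck equation is the only linear equation}

\begin{thm}[The annihilator of the invariant density]\label{thm:rigid}
Assume (U). Let $M$ be a linear differential operator on $\Delta$, of any order, whose coefficients are rational functions of $p$. If $M\rho=0$ on a non-empty open set, then $M=QL^*$ for a linear differential operator $Q$ with rational coefficients.
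\end{thm}

Related phenomena are known for generic operators in the Weyl algebra, where they are forced by the principal symbol \cite{BL}. Here the principal symbol is the same in the balanced and the unbalanced case, and the effect comes from the drift.

We write all operators in terms of $\nabla$, which does not affect the rationality of their coefficients. Principal symbols are then polynomials in $\xi\in H$, and that of $L^*$ is $T(\xi)$. Since $T$ is positive definite and $\dim H\ge2$, the polynomial $T$ is irreducible over $\R$. Let $\mathcal R$ be the ring of functions on $\Delta$ given by real Laurent polynomials in $p_1,\dots,p_n$. It is stable under $\nabla$. By \eqref{eq:coord}, its elements are holomorphic on $\{0<|z|<1\}\times U$, with at most a pole at $z=0$.

We start with operators whose principal symbol does not depend on $p$. Adding a large constant to $\ln z$ in \eqref{eq:form} produces solutions of high frequency, and these test the symbol. We extract the frequency at a maximum point, as in Wiman--Valiron theory \cite{Hay}.

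\begin{lem}\label{lem:wv}
Let $M$ have coefficients in $\mathcal R$ and a principal symbol $\sigma(\xi)$ independent of $p$, and let $M\rho=0$. At every real $y_1\in U$ with $c(y_1)\ne0$ and $\eta(y_1)\ne0$, the polynomial $T(\eta+s\zeta)$ divides $\sigma(\eta+s\zeta)$ in $\R[s]$.
\end{lem}

\begin{proof}
By (I), for every constant $\Lambda\in\CC$ both $M$ and $L^*$ annihilate
\[
e^{-\beta(\Lambda+\ln z)}\,v(z,y,\Lambda+\ln z).
\]
Fix a small $\varepsilon>0$. For $\Lambda>1$, the maximum principle provides $z_\Lambda$ with $|z_\Lambda|=\varepsilon$ and $|v(z_\Lambda,y_1,\Lambda)|\ge|c(y_1)|$. Introduce coordinates $X=(X_0,X')\in\CC^{1+m}$ by $z=z_\Lambda e^{X_0}$ and $y=y_1+X'$, and put
\[
f_\Lambda(X)=e^{-\beta(y)X_0}\,v(z,y,\Lambda+X_0).
\]
Then $M$ and $L^*$ annihilate $e^{-\Lambda\beta}f_\Lambda$. We have $|f_\Lambda(0)|\ge|c(y_1)|$. By \eqref{eq:type}, we also have $|f_\Lambda|\le Ce^{C\varepsilon\Lambda}$ on a Euclidean ball $\|X\|\le R_0$, where $C$ and $R_0$ do not depend on $\varepsilon$ or $\Lambda$.

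Let $X_\Lambda$ maximize $|f_\Lambda(X)|e^{-\Lambda\|X\|^2}$ on this ball. Then $\|X_\Lambda\|^2\le C\varepsilon+O(1/\Lambda)$, so for small $\varepsilon$ and large $\Lambda$ the point $X_\Lambda$ stays away from the boundary. Along a sequence $\Lambda\to\infty$, the points $z_\Lambda$ converge and $X_\Lambda\to X_*$, with $X_*=O(\sqrt\varepsilon)$. For bounded $Z\in\CC^{1+m}$, maximality gives
\[
\left|\frac{f_\Lambda(X_\Lambda+Z/\Lambda)}{f_\Lambda(X_\Lambda)}\right|
\le\exp\Big(2\re\big(\overline{X_\Lambda}\cdot Z\big)+\|Z\|^2/\Lambda\Big).
\]
By the theorems of Montel and Liouville, these quotients converge locally uniformly to $\exp(2\overline{X_*}\cdot Z)$. The corresponding quotients for $e^{-\Lambda\beta}f_\Lambda$ thus converge, with all derivatives, to
\[
\exp\big(2\overline{X_*}\cdot Z-\partial_y\beta(y_*)\cdot Z'\big),\qquad y_*=y_1+X_*' .
\]

Evaluate the two differential equations at $X_\Lambda$. Divide each by the value of the solution and by $\Lambda$ raised to the order of the equation. The coefficients stay bounded, because $|z|$ is comparable to $\varepsilon$. In the limit only the principal symbols survive, and \eqref{eq:coord} yields
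\[
\sigma(\xi_\varepsilon)=T(\xi_\varepsilon)=0,\qquad
-\xi_\varepsilon=\eta(y_*)+s_\varepsilon\zeta(y_*)+O(\sqrt\varepsilon),
\]
for some $s_\varepsilon\in\CC$. Since $T(\zeta)\ne0$, the equation $T(\xi_\varepsilon)=0$ keeps $s_\varepsilon$ bounded as $\varepsilon\to0$. So at $y_1$ the polynomials $\sigma(\eta+s\zeta)$ and $T(\eta+s\zeta)$ have a common root. It is not real, because $\eta$ and $\zeta$ are linearly independent. Both polynomials are real, so its conjugate is a second common root.
\end{proof}

The next lemma shows that the null directions obtained in this way suffice.

\begin{lem}\label{lem:dense}
In the situation of Lemma \ref{lem:wv}, $T$ divides $\sigma$.
\end{lem}

\begin{proof}
For $\zeta$ in the complexification $H_\CC$ with $T(\zeta)\ne0$, put
\[
\tilde\eta(\zeta)=\diag(\zeta)\big(S+\beta(\zeta)\Sigma\big)\zeta\in H_\CC .
\]
By \eqref{eq:eta}, the vectors $\zeta,\tilde\eta$ span the same plane as $\zeta,\eta$ when $\zeta=\zeta(y)$. Divide $\sigma(\tilde\eta+s\zeta)$ by $T(\tilde\eta+s\zeta)$ as polynomials in $s$. The coefficients of the remainder are rational in $\zeta$, with powers of $T(\zeta)$ as denominators. By Lemma \ref{lem:wv} and homogeneity they vanish on an open subset of $H$, and hence identically. Thus, for $\zeta,\xi\in H_\CC\setminus\{0\}$,
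\begin{equation}\label{eq:impl}
T(\zeta)\ne0,\quad\xi\in\operatorname{span}(\zeta,\tilde\eta(\zeta)),\quad T(\xi)=0
\quad\Longrightarrow\quad\sigma(\xi)=0 .
\end{equation}

Choose $b\in\R$ so large that $P=S+b\Sigma$ is positive definite on $H$. For every $\zeta\in H_\CC\setminus\{0\}$, the vectors $\zeta$ and $\diag(\zeta)P\zeta$ are linearly independent. Indeed, suppose that $\zeta_i((P\zeta)_i-\chi)=0$ for all $i$ and some $\chi\in\CC$. Then also $\bar\zeta_i((P\zeta)_i-\chi)=0$, and summation gives the contradiction $\bar\zeta\cdot P\zeta=0$. Let $E_\zeta\subset\CC^n$ be the plane spanned by these two vectors.

For fixed $\xi\ne0$, the closed subvariety $\{[\zeta]:\xi\in E_\zeta\}$ of $\mathbb P(H_\CC)=\mathbb P^{n-2}$ is finite. To see this, write $\xi=\chi_1\zeta+\chi_2\diag(\zeta)P\zeta$. The coefficients $\chi_1,\chi_2$ are regular functions on the punctured cone over the subvariety, homogeneous of degrees $-1$ and $-2$. So $\chi_1\zeta$ and $\chi_2\,\zeta\otimes\zeta$ are regular maps on a projective variety, and they are constant on each component. They do not both vanish, and a non-zero one determines $[\zeta]$.

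Now consider the quasi-projective variety
\[
\mathcal Y=\big\{([\zeta],[\xi])\ :\ \zeta\cdot P\zeta=0,\ \ T(\zeta)\ne0,\ \ \xi\in E_\zeta,\ \ T(\xi)=0\big\}.
\]
On $\mathcal Y$ we have $\beta(\zeta)=b$, so $E_\zeta=\operatorname{span}(\zeta,\tilde\eta)\subset H_\CC$, and $\sigma(\xi)=0$ by \eqref{eq:impl}. The forms $\zeta\cdot P\zeta$ and $T$ are irreducible over $\R$, and by (U) they are not proportional. Hence they are coprime, and the set $\{\zeta\cdot P\zeta=0,\ T(\zeta)\ne0\}\subset\mathbb P^{n-2}$ is non-empty of dimension $n-3$. Every complex plane contains a null line of $T$, so $\mathcal Y$ projects onto this set and $\dim\mathcal Y\ge n-3$.

The projection of $\mathcal Y$ to $[\xi]$ has finite fibres. Therefore the common zeros of $\sigma$ and $T$ contain a hypersurface of $\mathbb P^{n-2}$. So $\sigma$ and $T$ have a common factor over $\CC$, and hence over $\R$. It follows that $T$ divides $\sigma$.
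\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Taking real and imaginary parts and clearing denominators, we may assume that $M$ has coefficients in $\mathcal R$. By analyticity, $M\rho=0$ on all of $\Delta$. The operators with coefficients in $\mathcal R$ which annihilate $\rho$ form a left ideal. Their principal symbols are the homogeneous elements of a graded ideal $J\subset\mathcal R[\xi]$. It suffices to prove that $T$ divides every homogeneous $\sigma\in J$. We can then subtract a left multiple of $L^*$ from $M$ to lower its order, and conclude by induction.

We have $p_i=e^{x_i-x_n}p_n$ and $1/p_n=\sum_je^{x_j-x_n}$. After multiplying by a power of the unit $1/p_n$, we may therefore write
\[
\sigma=\sum_{k\in\mathcal F}e^{k\cdot x}\sigma_k(\xi)
\]
with a finite set $\mathcal F\subset\Z^n\cap H$. Each $e^{k\cdot x}$ is a unit of $\mathcal R$.

If an operator annihilates $\rho$, so does its commutator with $L^*$. Hence $J$ is stable under the derivation $\mathcal E=\Sigma\xi\cdot\nabla$, which multiplies $e^{k\cdot x}$ by $k\cdot\Sigma\xi$. Fix $k\in\mathcal F$ and apply $\prod_{k'\in\mathcal F\setminus\{k\}}(\mathcal E-k'\cdot\Sigma\xi)$ to $\sigma$. After division by $e^{k\cdot x}$ we obtain
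\[
\sigma_k(\xi)\prod_{k'\in\mathcal F\setminus\{k\}}\big((k-k')\cdot\Sigma\xi\big)\in J .
\]
This symbol does not depend on $p$, so $T$ divides it by Lemma \ref{lem:dense}. The linear factors are non-zero on $H$, and $T$ is an irreducible quadratic over $\R$. Thus $T$ divides every $\sigma_k$, and hence $\sigma$.
\end{proof}

\subsection{The invariant measure determines the dynamics}

\begin{definition}
A \emph{rational diffusion operator} is a real differential operator $L'$ on $\Delta$ of order at most two, with $L'1=0$ and non-negative definite diffusion matrix, whose coefficients are rational functions of $p$ without poles in $\Delta$. A measure $\mu$ is \emph{infinitesimally invariant} for $L'$ if $\int L'f\,d\mu=0$ for all $f\in C_c^\infty(\Delta)$.
\end{definition}

This class contains the replicator dynamics with polynomial fitness and any combination of mutation, environmental noise and Wright--Fisher noise. An invariant measure of such a process is infinitesimally invariant, whatever the behaviour at the boundary.

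\begin{cor}[Identification from the invariant measure]\label{cor:ident}
Assume (U). If $\mu$ is infinitesimally invariant for a rational diffusion operator $L'$, then $L'=\kappa L$ for a constant $\kappa\ge0$.

In particular, if \eqref{eq:sde} with data $(A',\Sigma')$ has the same invariant measure, then there is $\kappa>0$ such that $\Sigma'=\kappa\Sigma$ as forms on $H$ and each column of $A'-\kappa A$ is a multiple of $\one$.
\end{cor}

\begin{proof}
We have $(L')^*\rho=0$. Theorem \ref{thm:rigid} and a comparison of orders give $(L')^*=\kappa L^*$ for a rational function $\kappa$. Equivalently, $L'f=L(\kappa f)$. The second order symbol of $L'$ is $\kappa T$, so $\kappa$ is smooth and non-negative on $\Delta$. Moreover $L\kappa=L'1=0$. Thus $\kappa(Y_t)$ is a non-negative local martingale and converges almost surely. By recurrence, $\kappa$ is constant. The last statement follows by comparing coefficients.
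\end{proof}

The remaining ambiguities are unavoidable. The factor $\kappa$ changes the unit of time, and adding a constant to a column of $A$ does not change \eqref{eq:sde}.

\begin{remark}
For $\Sigma=\id$ and conditionally negative definite $A$, Lehmann \cite{Leh} describes the symmetric part of the game by a number $\lambda$ and a distance matrix $D$. In our notation, $\beta(h)=\lambda-h\cdot Dh/(2\|h\|^2)$. He expected $D$ to enter the invariant measure as a new parameter beside $\lambda$ and the equilibrium $p^*$. Theorem \ref{thm:sing} shows how it enters. Corollary \ref{cor:ident} shows that these parameters do not suffice. Adding a non-zero antisymmetric matrix $K$ with $Kp^*=0$ preserves $\lambda$, $p^*$ and $D$, but if $D\ne0$, the games $A$ and $A+K$ never share an invariant distribution on $\Delta$.
\end{remark}

We close by collecting the results as characterizations of the Dirichlet family.

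\begin{cor}[The dichotomy]
Let $n\ge3$, and let \eqref{eq:sde} have an invariant probability measure $\mu$ on $\Delta$ with density $\rho$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item The pair $(A,\Sigma)$ is balanced.
\item The measure $\mu$ is a Dirichlet distribution.
\item The function $s\mapsto\rho(p+sh)$ is differentially algebraic for a set of $(p,h)\in\Delta\times H$ of positive measure.
\item The measure $\mu$ is infinitesimally invariant for a rational diffusion operator which is not a constant multiple of $L$.
\end{enumerate}
\end{cor}

\begin{proof}
Lemma \ref{lem:dir} gives (i)$\Rightarrow$(ii). Dirichlet densities are elementary, so (ii)$\Rightarrow$(iii). The Dirichlet distribution with parameter $\alpha$ is reversible for $\nabla\cdot\Sigma'\nabla+\Sigma'(\alpha-|\alpha|p)\cdot\nabla$ for every positive definite $\Sigma'$. As $\dim H\ge2$, this gives (ii)$\Rightarrow$(iv). Theorem \ref{thm:hyper} gives (iii)$\Rightarrow$(i), and Corollary \ref{cor:ident} gives (iv)$\Rightarrow$(i).
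\end{proof}

\end{document}
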